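# How Many Near-Optimal Subspace Clusterings Can Well-Separated Data Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace clustering fits $k$ linear subspaces of dimension $q$ to a dataset by least squares. Wang, Wang and Singh proposed a well-separation condition under which all good solutions should be close to one another. We show that this conclusion fails for all $k,q\ge2$, and we ask how many different good solutions there can be. Let $\Delta_{k,-}^2$ be the optimal cost when one subspace loses a dimension. For data in the unit ball with $\Delta_{k,-}^2\ge\psi>0$, the clusterings of cost at most $c$ lie in $(kq)!/(k!\,q!^k)$ balls of radius $O_{k,q,\psi}(\sqrt c)$, and this number is optimal. Our main results assume only that $\xi=\sqrt c/\Delta_{k,-}$ is at most $1/3$. Then $2^{2^{\mathrm{poly}(kq)}}$ balls of radius $4\xi$ suffice, independently of $\xi$, the ambient dimension, and the size and spread of the data. Doubly exponential growth is necessary. For odd $k\ge3$ and $q\ge2k-1$, there can be $2^{2^{(k-1)/2}-1}$ nearly optimal clusterings that stay a fixed distance apart as $\xi\to0$.

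## 1 Introduction

Subspace clustering models a dataset as a union of low-dimensional subspaces. The subspaces themselves are usually the object of interest, so one wants to know when a low cost determines them. The question is especially important for private data analysis. The sample-aggregate framework [3] is accurate when solutions computed on different subsamples agree.

For $k$-means, Ostrovsky et al. [2] gave a condition that involves only optimal costs. If $k$ centers are much better than $k-1$, then all near-optimal solutions are close. Wang, Wang and Singh [1] carried this idea to subspaces by also comparing with solutions in which one subspace loses or gains a dimension. They stated that their condition again forces near-optimal solutions to be close. A small example (Section 2.2) shows that it does not. This leaves a natural question: *how many essentially different near-optimal clusterings can a well-separated dataset have?*

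The answer depends on how the noise is measured.

- If the cost tends to zero while the separation stays bounded below, the maximum is exactly $N(k,q)=(kq)!/(k!\,q!^k)\le k^{kq}$ (Theorem 3.1).
- If the cost is only small relative to $\Delta_{k,-}^2$, the number is still bounded in terms of $k$ and $q$, by a doubly exponential function (Theorem 3.2).
- In the second setting the number can be doubly exponential in $k$ when $q\ge 2k-1$, however small the ratio is (Theorem 3.3).

So the noiseless count is not the limit of the counts at vanishing relative noise. We also give a stronger condition that restores uniqueness (Proposition 4.1).

### 1.1 Related work

Many recovery guarantees for subspace clustering assume a generative model, e.g. [4, 5]. The closest earlier statements based on costs alone are those of [1, 2]. Non-uniqueness of a minimal union-of-subspaces structure for noiseless data is noted in [6].

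Exact covers by flats can be enumerated by the bounded search tree of Langerman and Morin [7]; see [8] for recent developments. The zero-cost case of Theorem 3.1 counts the leaves of such a tree, and we do not claim that idea as new. For noisy data, known tools give bounds that are not uniform. Enumerating spans of data points [9] gives a list that grows with the size of the dataset. Dimension reduction, as in [10], followed by a net gives a number of balls that diverges as $\xi\to0$. Coresets for covering by flats [12, 13] have sizes that depend on the range of the integer coordinates, and Har-Peled [11] showed that small ones do not exist for general real inputs. We know of no earlier bound on the number of near-optimal clusterings that is free of all these parameters, and of no earlier lower bound exceeding $N(k,q)$.

Our upper bound rests on a piercing lemma for slabs. It borrows from weak $\varepsilon$-nets [14] and is related in spirit to the Ramsey-type extraction of rapidly growing sequences in [15]. Our lower bound combines Har-Peled's opposite geometric progressions [11] with Fenwick's decomposition of prefixes [16].

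## 2 Preliminaries

### 2.1 Notations

A dataset $\mathcal X$ consists of $n$ points in the unit ball of $\mathbb R^d$. Let $\mathbb S^d_q$ be the set of $q$-dimensional linear subspaces, where $1\le q<d$, and let $P_S$ be the orthogonal projection onto $S$. We write

$$d(x,S)=\|x-P_Sx\|,\qquad d(S,S')=\|P_S-P_{S'}\|_F,\qquad \theta(S,S')=\|P_S-P_{S'}\|,$$

where $\|\cdot\|$ is the Euclidean or operator norm. A *clustering* is an unordered $k$-tuple $\mathcal C=\{S_1,\dots,S_k\}$ from $\mathbb S^d_q$. Clusterings are compared in the Wasserstein distance

$$d_W^2(\mathcal C,\mathcal C')=\min_{\pi}\sum_{i=1}^k d^2(S_i,S'_{\pi(i)}),$$

where $\pi$ ranges over permutations. Balls of clusterings are closed balls for $d_W$. For any finite family $\mathcal C$ of subspaces, put

$$d(x,\mathcal C)=\min_{S\in\mathcal C}d(x,S),\qquad \mathrm{cost}(\mathcal C)=\frac1n\sum_{x\in\mathcal X}d^2(x,\mathcal C).$$

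The set of clusterings of cost at most $c$ is denoted by $\mathcal F(c)$.

### 2.2 Well-separated datasets

Let $\Delta_k^2$ and $\Delta_{k-1}^2$ be the optimal costs with $k$ and $k-1$ subspaces of dimension $q$. Let $\Delta_{k,-}^2$ and $\Delta_{k,+}^2$ be the optimal costs when one of the $k$ subspaces has dimension $q-1$ or $q+1$, respectively. Call a $k$-tuple of subspaces *deficient* if all dimensions are at most $q$ and at least one is smaller. Every deficient tuple costs at least $\Delta_{k,-}^2$.

**Definition 2.1** ([1]). A dataset is $(\phi,\eta,\psi)$-*well separated* if

$$\Delta_k^2\le\min\{\phi^2\Delta_{k-1}^2,\ \Delta_{k,-}^2-\psi,\ \Delta_{k,+}^2+\eta\}.$$

Lemma 3.3 of [1] states that, for small $\phi$ and $\psi>\eta$, every near-optimal clustering is within $O(\phi^2\sqrt k/(\psi-\eta))$ of the optimal one.

**Example 2.2.** Let $k,q\ge2$ and let $\mathcal X$ be the standard basis of $\mathbb R^{kq}$. Each partition of $\mathcal X$ into $k$ groups of size $q$ gives a clustering of cost zero. There are $N(k,q)\ge3$ of them, at mutual distance at least $\sqrt2$. A deficient tuple spans at most $kq-1$ dimensions, so $\Delta_{k,-}^2\ge1/(kq)$. Hence $\mathcal X$ is $(\phi,\frac1{2kq},\frac1{kq})$-well separated for every $\phi>0$. Letting $\phi\to0$ contradicts the lemma.

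The proof in [1] uses the inequality $d(S,S')\le d(y,S)+d(y,S')$ (see Lemma B.8 there). This holds for point centers, but fails for subspaces when $y$ is close to both.

## 3 Counting near-optimal clusterings

Our upper bounds use only $\Delta_{k,-}$. They apply to every well-separated dataset with $\psi>0$, since Definition 2.1 gives $\Delta_{k,-}^2\ge\psi$.

### 3.1 The small-noise setting

When the cost is very small, Example 2.2 is the worst case.

**Theorem 3.1.** Suppose $\Delta_{k,-}^2\ge\psi>0$, and let $N=(kq)!/(k!\,q!^k)$. For every $c\ge0$, the set $\mathcal F(c)$ is covered by $N$ balls of radius

$$3q\sqrt{2kq(N+1)}\;(2/\psi)^{q/2+1}\sqrt c. \tag{1}$$

In particular, at most $N$ clusterings have cost zero.

The proof is in Appendix B. The radius (1) is useful only when $c$ is below a high power of $\psi$. One might expect a better argument to keep the count $N$ and give a radius that depends only on $c/\psi$, $k$ and $q$ and vanishes with $c/\psi$. We show next that this is impossible, although a larger count works.

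### 3.2 The scale-free setting

**Theorem 3.2.** Suppose $\Delta_{k,-}>0$ and $0\le\xi\le1/3$. Then $\mathcal F(\xi^2\Delta_{k,-}^2)$ is covered by

$$2^{2^{O(k^8q^6)}}$$

balls of radius $4\xi$. The implied constant is absolute.

With a number of balls independent of $\xi$, the radius cannot be $o(\xi)$. This is already seen for $k=q=1$ and a single point in the plane.

**Theorem 3.3.** Let $k\ge3$ be odd, $q\ge2k-1$, and $\ell=2^{(k-1)/2}-1$. For every $\xi\in(0,1/3]$ there are a dataset in $\mathbb R^{q+2}$ with $\Delta_{k,-}>0$ and $2^\ell$ clusterings such that

1. each has cost at most $\min\{\xi^2\Delta_{k,-}^2,\ (1+11\xi^2)\Delta_k^2\}$;
2. any two are at distance at least $2^{-\ell-1}$.

The size of the dataset depends only on $k$ and $q$.

These datasets are well separated with $\phi=\xi$, $\eta=\xi^2\Delta_{k,-}^2$ and $\psi=(1-\xi^2)\Delta_{k,-}^2$. The distance in the second item does not depend on $\xi$. Any cover whose radius tends to zero with $\xi$ therefore needs $2^\ell$ balls for small $\xi$. For comparison, $N(k,2k-1)=2^{O(k^2\log k)}$. The construction is in Appendix D.

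To prove Theorem 3.2 we show that too many good clusterings can be combined into a good deficient tuple. In suitable coordinates, the condition that a subspace passes near a data point confines its parameters to slabs. The key step is the following statement about slabs.

**Lemma 3.4.** For all $D,k\ge1$ there is $M=2^{2^{O(D^3k^2)}}$ with the following property. Let $\Omega\subset\mathbb R^D$ be a finite set of at least $M$ points at mutual $\ell_\infty$-distance at least $\rho>0$. Then there are a nonempty list $R$ of $O(D^2k^3)$ points of $\Omega$, and points $p,p'\in\mathbb R^D$ with $\|p-p'\|_\infty\ge\rho/6$, such that

$$\max\{|f(p)|,|f(p')|\}\le4\cdot9^{2D+2}\max_{R'}|f| \tag{2}$$

for every affine function $f$ and every sublist $R'$ with $|R'|\ge|R|/k$.

Lists may contain repetitions. In words, every slab containing a $1/k$ fraction of $R$ contains, after a bounded dilation, one fixed segment. The endpoints of the segment will be two different clusterings that fit every data point *with the same label*. Where their subspaces differ, a dimension can be removed. Details are in Appendix C.

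## 4 Uniqueness via a stronger separation condition

Let $\Delta_{k,*}^2$ be the optimal cost of $k-1$ subspaces of dimension $q$ together with $k$ subspaces of dimension $q-1$. This equals $\Delta_{k-1}^2$ when $q=1$ and $k\ge 2$, and it equals $\Delta_{k,-}^2$ when $k=1$.

**Proposition 4.1.** If $7\sqrt c<\Delta_{k,*}^2$, then any two members of $\mathcal F(c)$ are at distance at most $3\sqrt{2kqc}/\Delta_{k,*}$.

The proof is in Appendix B. The $k$ smaller subspaces cannot in general be reduced to $k-1$. Take $q=2$, $k\ge2$ and a rescaled grid $\{(a,b,1):a,b\in[k]\}$. Its rows and its columns give two clusterings of cost zero. Yet $k-1$ planes and $k-1$ lines contain at most $k^2-1$ of its points, so their optimal cost is positive.

## 5 Discussion

A large penalty for losing one dimension does not identify the subspaces, but it confines them to a bounded list. The worst-case length of that list is singly exponential for noiseless data and doubly exponential at arbitrarily small relative noise.

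Two questions remain open. The top exponents in Theorems 3.2 and 3.3 do not match. Also, the lower bound lets $q$ grow with $k$, and we do not know the growth in $k$ for fixed $q$, even for $q=2$.

## Appendix A. Elementary facts about subspaces

**Proposition A.1.** For $S,S'\in\mathbb S^d_q$, the number $\theta=\theta(S,S')$ is the maximum of $d(v,S')$ over unit vectors $v\in S$. Moreover $\theta\le1$, $\theta\le d(S,S')\le\sqrt{2q}\,\theta$, and $d(x,S')\le d(x,S)+\theta\|x\|$ for all $x$.

*Proof.* The nonzero singular values of $P_S-P_{S'}$ are the nonzero sines of the principal angles, each taken twice. This gives all claims but the last. For the last, use $d(x,S')\le\|x-P_Sx\|+d(P_Sx,S')$. ∎

**Proposition A.2.** Let $S,S'\in\mathbb S^d_q$ with $\theta=\theta(S,S')>0$. There is a $(q-1)$-dimensional $H\subset S$ such that for all $x$,

$$d(x,H)\le\frac{2d(x,S)+d(x,S')}{\theta}.$$

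*Proof.* Let $u\in S$ be a top right singular vector of the restriction of $I-P_{S'}$ to $S$, and put $H=S\cap u^\perp$. For $y=P_Sx$,

$$\theta\,d(y,H)=\theta|\langle y,u\rangle|\le d(y,S')\le d(x,S)+d(x,S').$$

Now use $d(x,H)\le d(x,S)+d(y,H)$ and $\theta\le1$. ∎

**Proposition A.3.** Let $\Delta_{k,-}>0$, $0\le\xi\le1/3$ and $c=\xi^2\Delta_{k,-}^2$. Let $V$ be a subspace with $\frac1n\sum_xd^2(x,V)\le c$, and put $Q=I-P_V$. Every $\mathcal C=\{S_i\}\in\mathcal F(c)$ satisfies

$$\sum_i\mathrm{tr}(QP_{S_i})\le\tfrac92\xi^2.$$

Moreover, $\{P_VS_i\}$ is a clustering within distance $3\xi$ of $\mathcal C$.

*Proof.* Assign each point to a nearest subspace, obtaining clusters $\mathcal X_i$. Put $A_i=\frac1n\sum_{x\in\mathcal X_i}P_{S_i}xx^\top P_{S_i}$. For a unit vector $u\in S_i$, replacing $S_i$ by $S_i\cap u^\perp$ raises the cost by at most $u^\top A_iu$. Hence $A_i\succeq(\Delta_{k,-}^2-c)P_{S_i}$. Since $\|QP_{S_i}x\|\le d(x,V)+d(x,S_i)$,

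$$(\Delta_{k,-}^2-c)\sum_i\mathrm{tr}(QP_{S_i})\le\sum_i\mathrm{tr}(QA_i)\le4c.$$

The sum of traces is therefore at most $4\xi^2/(1-\xi^2)\le\frac92\xi^2<1$. In particular $P_V$ is injective on each $S_i$. For $y\in S_i$ we have $d(y,P_VS_i)=\|Qy\|$. Thus $d^2(S_i,P_VS_i)=2\,\mathrm{tr}(QP_{S_i})$, and summing over $i$ completes the proof. ∎

**Proposition A.4.** Choose $q$ of the coordinates, write $x=(a,b)$ with $a\in\mathbb R^q$, and let $S(L)=\{(a,La):a\in\mathbb R^q\}$. Then

$$d(x,S(L))\le\|b-La\|\le(1+\|L\|)\,d(x,S(L)),$$

$$\theta(S(L),S(L'))\le\|L-L'\|\le(1+\|L\|)(1+\|L'\|)\,\theta(S(L),S(L')).$$

Every $q$-dimensional subspace equals $S(L)$ for some choice of coordinates and some $L$ with entries in $[-1,1]$.

*Proof.* The linear map $(a,b)\mapsto b-La$ vanishes on $S(L)$ and has norm at most $1+\|L\|$. Also $x-(0,b-La)\in S(L)$. This proves the first line. Applying it to $x=(a,L'a)$ proves the second. For the last claim, choose a $q\times q$ minor of a basis matrix with largest absolute value, and use Cramer's rule. ∎

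## Appendix B. Proofs for the small-noise setting

### B.1 Proof of Theorem 3.1

It suffices to show that among any $N+1$ members of $\mathcal F(c)$, two are within the distance (1). A maximal family with larger mutual distances then gives the cover. Fix $N+1$ members, and put

$$\sigma=\sqrt{\psi/2},\qquad r=\sqrt{(N+1)c}/\sigma,\qquad\tau=q\sigma^{-q}r.$$

The radius (1) equals $3\sqrt{2kq}\,\tau/\sigma$. All distances between clusterings are at most $\sqrt{2kq}$, so we may assume $3\tau<\sigma$. Note that $\sqrt c\le r\le\tau$.

Call a data point *good* if it is within $r$ of each of the $N+1$ clusterings. By Markov's inequality, at most a fraction $\sigma^2$ of the points are not good. They contribute at most $\sigma^2$ to any cost. Every deficient tuple costs at least $2\sigma^2$, so it is at distance at least $\sigma$ from some good point.

Build a tree whose nodes are $k$-tuples of lists of good points, each list having length at most $q$. At the root all lists are empty. If some list has fewer than $q$ entries, the spans $V_1,\dots,V_k$ form a deficient tuple. Fix a good point $x$ at distance at least $\sigma$ from all of them. The node has one child for each list that is not full, obtained by appending $x$ to that list. The tree has $(kq)!/q!^k=k!\,N$ leaves.

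Take one of the clusterings, with an ordering $(S_1,\dots,S_k)$. Walk down from the root, always appending the node's point $x$ to a list $i$ with $d(x,S_i)\le r$. We check that this list is never full.

Along the walk, list $i$ consists of $j\le q$ vectors of norm at most one. Each is within $r$ of $S_i$, and they span a parallelepiped of volume at least $\sigma^j$. By Cramer's rule and Hadamard's inequality, a unit vector of $V_i$ has coefficients of absolute value at most $\sigma^{-q}$ in this basis. It is therefore within $\tau$ of $S_i$. If the list is full, this says $\theta(V_i,S_i)\le\tau$. Then $d(x,S_i)\le r$ would give $d(x,V_i)\le2\tau<\sigma$, contrary to the choice of $x$.

Thus all $k!(N+1)$ walks reach leaves, and two reach the same leaf. The corresponding ordered tuples are within $2\tau$ in the metric $\theta$, coordinate by coordinate.

They cannot be two orderings of one clustering. Otherwise two of its subspaces would be within $2\tau$, and replacing one of them by $\{0\}$ would give a deficient tuple of cost at most $(\sqrt c+2\tau)^2<\psi$. Hence two different members of the family are within $2\tau\sqrt{2kq}$, which is at most (1). ∎

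### B.2 Proof of Proposition 4.1

Let $\mathcal C,\mathcal C'\in\mathcal F(c)$. Fix $S\in\mathcal C$ and put $\theta=\min_j\theta(S,S_j')$. If $\theta>0$, replace $S$ by the $k$ subspaces that Proposition A.2 gives for the pairs $(S,S'_j)$. Every point $x$ is within $(2d(x,\mathcal C)+d(x,\mathcal C'))/\theta$ of the resulting family. Minkowski's inequality gives $\theta\le3\sqrt c/\Delta_{k,*}$.

Map each subspace of $\mathcal C$ to a $\theta$-nearest subspace of $\mathcal C'$. If two had the same image, deleting one of them would give

$$\Delta_{k,*}\le\sqrt c+6\sqrt c/\Delta_{k,*}\le7\sqrt c/\Delta_{k,*},$$

contrary to the hypothesis. So the map is a bijection, and Proposition A.1 gives the bound on $d_W$. ∎

## Appendix C. Proofs for the scale-free setting: the upper bound

We first find a single point that nearly pierces all heavy slabs. We then find two such points, and finally apply the result to clusterings.

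Let $W$ be the $(D+1)$-dimensional space of affine functions on $\mathbb R^D$. A linear subspace $U\subset W$ is *$\gamma$-diffuse* on a finite set $A$ if each $u\in U$ maps at most $\gamma|A|$ points of $A$ into $[1,2]$. By scaling, the same bound then holds for the interval between $b$ and $2b$, for every $b\ne0$.

**Lemma C.1.** For all $D,k\ge1$ there is $E=2^{O(D^3k^2)}$ with the following property. Let $\beta\in(0,1]$ and $\delta=\delta(D,\beta)=(\beta/(10k))^E$. Let $\Omega\subset\mathbb R^D$ be finite and nonempty. There are a nonempty list $R$ of $O(D^2k^3)$ points of $\Omega$ and a set $B\subset\Omega$ with $|B|\ge\delta|\Omega|$ such that every $B'\subset B$ with $|B'|\ge\beta|B|$ admits a point $p\in\mathbb R^D$ satisfying:

- (i) $|f(p)|\le2\max_{B'}|f|$ for all $f\in W$;
- (ii) $|f(p)|\le2\cdot9^{D+1}\max_{R'}|f|$ for all $f\in W$ and all sublists $R'$ with $|R'|\ge|R|/k$.

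If a nonzero $g\in W$ is given in advance and its span is $\delta$-diffuse on $\Omega$, we may also require $g(p)=0$.

### C.1 Proof of Lemma C.1

Let $s=O(Dk^2)$ be the sample size in Theorem E.1 for error $1/(5k)$. Put

$$m=2k(D+1),\qquad J=m(m2^s+1)^D,\qquad E=(J+2)^{D+1}.$$

Define $\gamma_{D+1}=\beta/(10k)$ and $\gamma_r=\gamma_{r+1}^{J+2}$ for $0\le r\le D$. Then $\gamma_0=\delta$.

**Step 1: a maximal diffuse subspace.** Consider pairs $(A,U)$ with $A\subset\Omega$ such that, writing $r=\dim U$,

$$|A|\ge(\gamma_0/\gamma_r)|\Omega|\quad\text{and}\quad U\text{ is }\gamma_r\text{-diffuse on }A.$$

If $g$ is given, also require $g\in U$. Such a pair exists, namely $(\Omega,\{0\})$ or $(\Omega,\mathrm{span}\,g)$. Choose one with $r$ maximal. Since $1\notin U$, we have $r\le D$.

Put $\gamma=\gamma_{r+1}$, and call $A'\subset A$ *large* if $|A'|\ge\gamma^{J+1}|A|$. The space $U$ is $\gamma$-diffuse on every large set. For a nonempty set or list $I$, define the seminorm

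$$\|f\|_I=\inf_{u\in U}\max_I|f-u|.$$

It can only decrease when $I$ shrinks. We will use the following property.

> (∗) If $A'$ is large and $h\in W\setminus U$, then $\|\lambda h-\frac32\|_{A''}\le\frac12$ for some $\lambda\in\mathbb R$ and some $A''\subset A'$ with $|A''|>\gamma|A'|$.

Indeed, $|A'|\ge(\gamma_0/\gamma_{r+1})|\Omega|$. By maximality, $U+\mathrm{span}\,h$ is not $\gamma$-diffuse on $A'$. So some $\lambda h+u$ maps more than $\gamma|A'|$ points into $[1,2]$.

**Step 2: centers.** Call $z\in\mathbb R^D$ a *center* of $I$ if $|f(z)|\le2\|f\|_I$ for all $f\in W$. All functions of $U$ vanish at a center. A center of $I$ is also a center of every set containing $I$.

Suppose that no $u\in U$ maps all of $I$ into $[\frac12,\frac32]$. Then $\|1\|_I\ge\frac12$. By the Hahn–Banach theorem, some linear functional on $W$ sends $1$ to $1$ and is bounded in absolute value by $2\|\cdot\|_I$. Such a functional is evaluation at a point, so $I$ has a center.

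Each $u\in U$ maps at most a fraction $2\gamma\le1/(5k)$ of a large set $A'$ into $[\frac12,\frac32]$. Thus every large set has a center. By Theorem E.1, there is a list $R(A')$ of $s$ points of $A'$ on which all these fractions are at most $2/(5k)<1/(2k)$. Hence every sublist of $R(A')$ with at least $s/(2k)$ entries has a center. Fix one center for each such sublist, and let $\mathcal P(A')$ be the set of these at most $2^s$ points.

**Step 3: a nested sequence.** For a set $Z$ of centers, let $W_Z$ be the space of affine functions vanishing on $Z$. It contains $U$.

We construct $A=B_1\supset\dots\supset B_m$. Given $B_j$, consider in turn each nonempty set

$$Z\subset\mathcal P(B_1)\cup\dots\cup\mathcal P(B_j),\qquad|Z|\le D,\qquad W_Z\ne U,$$

that has not been treated before. Apply (∗) to a function in $W_Z\setminus U$, and shrink the current set accordingly. Let $B_{j+1}$ be the set that remains. Each such $Z$ now has a function $h_Z\in W_Z$ with

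$$\|h_Z-\tfrac32\|_{B_{j'}}\le\tfrac12\qquad\text{for all }j'>j. \tag{3}$$

Also put $h_\emptyset=\frac32$. There are at most $J$ shrinking steps in total. Every set encountered therefore has at least $\gamma^J|A|$ points and is large, as required.

Let $B=B_m$, and let $R$ be the concatenation of $R(B_1),\dots,R(B_m)$. Then $|B|\ge\gamma^J(\gamma_0/\gamma_r)|\Omega|\ge\delta|\Omega|$. Any $B'$ as in the statement is large, because $\beta\ge\gamma$. Let $p$ be a center of $B'$. This gives (i), and $g(p)=0$ when $g$ is given.

**Step 4: elimination.** Fix $f$ and $R'$ as in (ii), and put $w=\max_{R'}|f|$. Call a level $j$ *active* if $R'$ contains at least $s/(2k)$ entries of $R(B_j)$. Since $|R'|\ge ms/k$, there are at least $m/(2k)=D+1$ active levels. List them as $j_0<j_1<\cdots$. At level $j_t$, the corresponding sublist has a center $z_t\in\mathcal P(B_{j_t})$, and $|f(z_t)|\le2w$.

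Put $Z_t=\{z_0,\dots,z_{t-1}\}$. We construct functions $f_t\in W_{Z_t}$, starting with $f_0=f$, such that

$$\dim W_{Z_t}=D+1-t,\qquad \|f-f_t\|_{B_{j_{t-1}}}\le(9^t-1)w\quad(t\ge1).$$

We stop when $W_{Z_t}=U$. If we have not stopped, then $t\le D$, and (3) holds for $h=h_{Z_t}$ on $B_{j_t}$. As $z_t$ is a center of $B_{j_t}$,

$$h(z_t)\ge\tfrac12,\qquad\|h\|_{B_{j_t}}\le2,\qquad|f_t(z_t)|\le2w+2(9^t-1)w=2\cdot9^tw.$$

Set

$$f_{t+1}=f_t-\frac{f_t(z_t)}{h(z_t)}\,h\in W_{Z_{t+1}}.$$

Then $\|f-f_{t+1}\|_{B_{j_t}}\le(9^t-1)w+8\cdot9^tw=(9^{t+1}-1)w$. The dimension drops by one because $h(z_t)\ne0$.

The process stops at some $t\le D+1$ with $f_t\in U$. Hence $\|f\|_B\le9^{D+1}w$. Since $p$ is a center of $B$, (ii) follows. ∎

### C.2 Proof of Lemma 3.4

With the notation of Lemma C.1, put

$$\delta_1=\delta(2D+1,1),\qquad\beta=\delta_1/100,\qquad\delta_2=\delta(D,\beta),\qquad M=\lceil4/(\beta\delta_2)\rceil^D.$$

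Then $M=2^{2^{O(D^3k^2)}}$.

Cut each axis into half-open intervals of length $\rho$. Each resulting cube contains at most one point of $\Omega$. So some coordinate $y$ takes values in at least $M^{1/D}$ intervals. Keep one point for each occupied interval of the more frequent parity. We are left with at least $2/(\beta\delta_2)$ points whose $y$-values are at least $\rho$ apart.

Apply Lemma C.1 to these points with parameter $\beta$, obtaining $R$ and $B$. Then $\beta|B|\ge2$. Let $[y_0-w,y_0+w]$ be a shortest interval containing the $y$-values of at least $\beta|B|$ points of $B$. We have $w\ge\rho/2$. Put $g=y-y_0$.

**Case 1: $\mathrm{span}\,g$ is not $(\delta_1/2)$-diffuse on $B$.** For some $b\ne0$, the function $g$ maps more than $50\beta|B|$ points between $b$ and $2b$. Cut this interval into 50 equal pieces. One piece, with midpoint $b'$, receives at least $\beta|B|$ points. By minimality, $w\le|b|/100$.

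Let $p$ and $p'$ be the points that Lemma C.1 gives for the subsets $\{|g|\le w\}$ and $\{|g-b'|\le|b|/100\}$ of $B$. By (i), both $|g(p)|$ and $|g(p')-b'|$ are at most $|b|/50$. Since $|b'|\ge|b|$,

$$|g(p)-g(p')|\ge0.96\,|b|\ge\rho.$$

Inequality (2) follows from (ii).

**Case 2: $\mathrm{span}\,g$ is $(\delta_1/2)$-diffuse on $B$.** At most one point of $B$ has $|g|<\rho/2$. Delete it if it exists. On the remaining set, $\mathrm{span}\,g$ is $\delta_1$-diffuse. Lift this set to $\mathbb R^{2D+1}$ by

$$z\mapsto\Big(z,\ \frac z{g(z)},\ \frac1{g(z)}\Big).$$

Apply Lemma C.1 to the lifted set with parameter $1$, regarding $g$ as a function of the first block. We obtain a new list, whose first blocks we take as $R$, and a point $(p,v,\lambda)$ with $g(p)=0$. By (i), $|\lambda|\le4/\rho$.

For $f(z)=\langle a,z\rangle+b$, put $f^\circ=\langle a,v\rangle+b\lambda$. This is the value at $(p,v,\lambda)$ of a linear function that equals $f/g$ on the lifted set. By (i), $g^\circ=1$. By (ii), with $K=2\cdot9^{2D+2}$,

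$$|f(p)|\le K\max_{R'}|f|,\qquad|f^\circ|\le\frac{2K}\rho\max_{R'}|f|.$$

Choose $t=\pm\rho/2$ with $t\lambda\ge0$, so that $1\le1+t\lambda\le3$. Define $p'=(p+tv)/(1+t\lambda)$. For every affine $f$,

$$f(p')=\frac{f(p)+tf^\circ}{1+t\lambda}.$$

This proves (2). Taking $f=g$ gives $|g(p')-g(p)|\ge\rho/6$. ∎

### C.3 Proof of Theorem 3.2

Put $c=\xi^2\Delta_{k,-}^2$. We may assume that $\mathcal F(c)$ is nonempty. Let $V$ be the span of one of its members, so $\dim V\le kq$, and let $\mathcal X'=P_V\mathcal X$.

By Proposition A.3, projecting a member of $\mathcal F(c)$ to $V$ moves it by at most $3\xi$. The projected clustering has cost at most $c$ on $\mathcal X'$. It therefore suffices to cover, by sets of diameter at most $\xi$, the ordered tuples of $q$-dimensional subspaces of $V$ that have cost at most $c$ on $\mathcal X'$. By Minkowski's inequality, every deficient tuple has cost on $\mathcal X'$ at least

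$$(\Delta_{k,-}-\sqrt c)^2\ge\tfrac49\Delta_{k,-}^2. \tag{4}$$

Fix orthonormal coordinates on $V$. By Proposition A.4, the tuples fall into at most $2^{k^2q}$ charts. In each chart, a tuple is a point $(L_1,\dots,L_k)\in[-1,1]^D$ with $D\le k^2q^2$. Fix a chart. We may assume $D\ge1$. Below, $\lesssim$ hides factors of size $2^{\mathrm{poly}(kq)}$.

Take any $M$ distinct tuples of cost at most $c$ in this chart, with $M$ as in Lemma 3.4. Let $\rho\in(0,2]$ be their least mutual $\ell_\infty$-distance. The lemma gives $R$, $p$ and $p'$. Let $(T_i)$ and $(T'_i)$ be the tuples with chart coordinates $p$ and $p'$. Applying (2) to the coordinate functions gives $\|p\|_\infty,\|p'\|_\infty\lesssim1$. By Proposition A.4, some index $i_0$ then satisfies $\theta(T_{i_0},T'_{i_0})\gtrsim\rho$.

For $x\in\mathcal X'$, put $e(x)=\max_{\mathcal C\in R}d(x,\mathcal C)$. The average of $e(x)^2$ is at most $|R|c$. Each tuple in $R$ has a subspace nearest to $x$. Some index $i$ is nearest for all tuples in a sublist $R'$ with $|R'|\ge|R|/k$.

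Write $x=(a,b)$ in the coordinates used for the $i$th subspace. Apply (2) to the affine functions $\langle u,b-L_ia\rangle$, for unit vectors $u$. Together with Proposition A.4, this gives

$$d(x,T_i)+d(x,T_i')\lesssim e(x).$$

Replace $T_{i_0}$ by the $(q-1)$-dimensional subspace that Proposition A.2 gives for $(T_{i_0},T'_{i_0})$. The resulting deficient tuple is at distance $\lesssim e(x)/\rho$ from every $x\in\mathcal X'$. Its cost is $\lesssim c/\rho^2$, and (4) gives $\rho\lesssim\xi$.

Thus there is $\kappa=2^{\mathrm{poly}(kq)}$ such that any $M$ of our tuples in the chart include two within $\kappa\xi$ in $\ell_\infty$. All of them are covered by $M$ cubes of side $2\kappa\xi$. By Propositions A.1 and A.4, each cube can be cut into $2^{\mathrm{poly}(kq)}$ pieces of $d_W$-diameter at most $\xi$. Summing over the charts gives $2^{2^{O(k^8q^6)}}$ pieces. ∎

## Appendix D. Proofs for the scale-free setting: the lower bound

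We construct a system of clauses on $k$ variables that has many solutions. Even after its tolerances are greatly relaxed, no variable can be dispensed with. We then realize the variables as hyperplanes and the clauses as data points.

### D.1 A system of interval clauses

Write $k=2T+1$, so that $\ell=2^T-1$. The variables are $v_*$ and $v_t^+,v_t^-$ for $0\le t<T$. They take values in $\mathbb R\cup\{\infty\}$.

A *test* is a condition $|v-\alpha|\le r$ on one variable. The value $\infty$ fails every test. A *clause* is a disjunction of tests. Fix $\varepsilon\in(0,1/10]$ and put $\Lambda=1/(10\varepsilon)$. To *relax* a test is to multiply its radius $r$ by $\Lambda$.

For $1\le j\le\ell$, let $t(j)$ be the exponent of the largest power of two dividing $j$. For a binary word $w$, let $|w|$ be its length, $\langle w\rangle$ the integer it represents, and $w_{\le j}$ its prefix of length $j$. For $1\le|w|\le\ell$ and $t=t(|w|)$, define

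$$e^\pm(w)=2^{\ell+1}|w|\pm\langle w\rangle,\qquad\alpha^\pm(w)=\sum_{j<|w|,\ t(j)=t}\varepsilon^{e^\pm(w_{\le j})}.$$

For either sign, longer words have strictly larger exponents. We use the tests

$$\begin{aligned}
\mathrm{Eq}^\pm(w):&\quad|v_t^\pm-\alpha^\pm(w)-\varepsilon^{e^\pm(w)}|\le2\varepsilon^{e^\pm(w)+1},\\
\mathrm{Ne}^\pm(w):&\quad|v_t^\pm-\alpha^\pm(w)|\le2\varepsilon^{e^\pm(w)+1},\\
\mathrm{Out}(w):&\quad|v_*-\langle w\rangle/2^\ell|\le\varepsilon\qquad(\text{for }|w|=\ell).
\end{aligned}$$

Let $\Gamma(j)$ be the set of positive integers obtained from $j$ by clearing its lowest nonzero bit zero or more times. For example, $\Gamma(13)=\{13,12,8\}$ and $\Gamma(0)=\emptyset$. Put

$$\mathrm{Diff}(w)=\bigvee_{j\in\Gamma(|w|)}\big(\mathrm{Ne}^+(w_{\le j})\vee\mathrm{Ne}^-(w_{\le j})\big).$$

The clauses are

$$\begin{aligned}
&\mathrm{Diff}(w)\vee\mathrm{Eq}^+(w0)\vee\mathrm{Eq}^-(w1)&&(0\le|w|<\ell),\\
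&\mathrm{Diff}(w)\vee\mathrm{Eq}^+(w1)\vee\mathrm{Eq}^-(w0)&&(0\le|w|<\ell),\\
&\mathrm{Diff}(w)\vee\mathrm{Out}(w)&&(|w|=\ell).
\end{aligned}$$

No variable occurs twice in a clause. Indeed, the numbers $t(j)$ for $j\in\Gamma(|w|)$ are the positions of the nonzero bits of $|w|$, while $t(|w|+1)$ is the position of a zero bit.

**Lemma D.1.** For every $z\in\{0,1\}^\ell$, all clauses are satisfied by

$$v_*=\langle z\rangle/2^\ell,\qquad v_t^\pm=\sum_{j\le\ell,\ t(j)=t}\varepsilon^{e^\pm(z_{\le j})}.$$

*Proof.* The exponents in each sum are strictly increasing integers. So $\mathrm{Eq}^+(z_{\le j})$ and $\mathrm{Eq}^-(z_{\le j})$ hold for all $j$. The test $\mathrm{Out}(z)$ also holds. This settles the clauses in which $w$ is a prefix of $z$.

Otherwise, take the least $j\in\Gamma(|w|)$ with $w_{\le j}\ne z_{\le j}$. The number $j-2^{t(j)}$ is zero or belongs to $\Gamma(|w|)$, so the two words agree up to that position. Every earlier position $j'$ with $t(j')=t(j)$ is at most $j-2^{t(j)+1}$. Hence $\alpha^\pm(w_{\le j})=\alpha^\pm(z_{\le j})$.

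For one of the two signs, $e^\pm(z_{\le j})\ge e^\pm(w_{\le j})+1$. For that sign,

$$0\le v^\pm_{t(j)}-\alpha^\pm(w_{\le j})\le2\varepsilon^{e^\pm(z_{\le j})}\le2\varepsilon^{e^\pm(w_{\le j})+1}.$$

So $\mathrm{Ne}^\pm(w_{\le j})$ holds, and therefore $\mathrm{Diff}(w)$ holds. ∎

**Lemma D.2.** In any assignment satisfying all relaxed clauses, every variable is finite.

*Proof.* All tests in this proof are relaxed. The radius of $\mathrm{Eq}^\pm(w)$ and of $\mathrm{Ne}^\pm(w)$ is now $\varepsilon^{e^\pm(w)}/5$. For a fixed sign, these two tests are incompatible, since their centers differ by $\varepsilon^{e^\pm(w)}$.

For a fixed sign, $\mathrm{Eq}^\pm(w0)$ and $\mathrm{Eq}^\pm(w1)$ are also incompatible. If $e$ is the smaller of their exponents, their centers differ by $(1-\varepsilon)\varepsilon^e$, and their radii sum to at most $2\varepsilon^e/5$.

We grow a word $w$ whose nonempty prefixes all satisfy both $\mathrm{Eq}^+$ and $\mathrm{Eq}^-$, starting with the empty word. For such a word, $\mathrm{Diff}(w)$ fails. If $|w|<\ell$, its two clauses give

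$$\big(\mathrm{Eq}^+(w0)\vee\mathrm{Eq}^-(w1)\big)\wedge\big(\mathrm{Eq}^+(w1)\vee\mathrm{Eq}^-(w0)\big).$$

By incompatibility, either both tests for $w0$ hold or both tests for $w1$ hold. So $w$ can be extended. Once $|w|=\ell$, the last clause forces $\mathrm{Out}(w)$. Every variable has now passed some test, so it is finite. ∎

We want each clause to contain exactly one test on every variable. Replace each clause by $k+1$ copies, numbered $0,\dots,k$. In copy $j$, add the test $|v-j/k|\le\varepsilon/k$ for each absent variable $v$.

Lemma D.1 is unaffected. Even after relaxation, a variable passes its added test in at most one copy. In some copy all added tests therefore fail, so Lemma D.2 also remains true. All tests have $\alpha\in[0,1]$ and $\Lambda r\le1/10$.

### D.2 Proof of Theorem 3.3

**Variables as hyperplanes.** Number the variables $v_1,\dots,v_k$. Since $q+1\ge2k$, we can choose mutually orthogonal coordinate planes $E_1,\dots,E_k$ in $\mathbb R^{q+1}$. Put $Z_i=E_i^\perp$, which has dimension $q-1$. The hyperplanes containing $Z_i$ are

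$$S_i(v)=Z_i\oplus\{\text{the line of slope }v\text{ in }E_i\},\qquad v\in\mathbb R\cup\{\infty\}.$$

For a clause with tests $|v_i-\alpha_i|\le r_i$, take the point $x\in\bigoplus_iE_i$ whose component in $E_i$ is $(1,\alpha_i)/r_i$. Let $Y$ be the collection of these points. Then

$$d(x,S_i(v))=\frac{|v-\alpha_i|}{r_i\sqrt{1+v^2}},\qquad d(x,S_i(\infty))=\frac1{r_i}\ge10\Lambda.$$

If $v$ passes the test, this distance is at most $1$. Conversely, suppose the distance is at most $\Lambda/3$. Then $v$ is finite and $|v-\alpha_i|\le\sqrt{1+v^2}/30$, which forces $|v|\le2$. Hence $|v-\alpha_i|\le\Lambda r_i$, and $v$ passes the relaxed test.

**Excluding deficient tuples.** Choose a set $G_i\subset Z_i$ of $kq$ vectors, any $q-1$ of which span $Z_i$. For $h>0$, let $\mathcal X_h$ consist of $Y$ and the sets $hG_i$, counted with multiplicity. Its size $n_0$ depends only on $k$ and $q$.

We claim that for large $h$, every deficient tuple is at distance more than $\Lambda/3$ from some point of $\mathcal X_h$. Suppose not. Enlarge the offending tuples to dimensions $(q-1,q,\dots,q)$, and pass to a convergent subsequence as $h\to\infty$. The union of the limiting subspaces contains every $G_i$ and is within $\Lambda/3$ of every point of $Y$.

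By the pigeonhole principle, each $Z_i$ is contained in one of the $k$ limiting subspaces. No subspace contains two of them, because $Z_i+Z_j=\mathbb R^{q+1}$ for $i\ne j$. So each subspace contains exactly one. The $q$-dimensional subspaces have the form $S_i(v_i)$, and the $(q-1)$-dimensional one equals some $Z_{i_0}$. Enlarge the latter to $S_{i_0}(\infty)$. This gives an assignment that satisfies all relaxed clauses and has $v_{i_0}=\infty$, contradicting Lemma D.2.

**The clusterings.** For $z\in\{0,1\}^\ell$, let $\mathcal C_z=\{S_i(v_i)\}$, with the values from Lemma D.1. Every point of $\mathcal X_h$ is within $1$ of $\mathcal C_z$.

Hyperplanes with different indices have orthogonal normals, so they are at distance $\sqrt2$. For $z\ne z'$, the two hyperplanes representing $v_*$ have slopes in $[0,1]$ that differ by at least $2^{-\ell}$. Their distance is at least $2^{-\ell-1}$. Therefore $d_W(\mathcal C_z,\mathcal C_{z'})\ge2^{-\ell-1}$.

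**Near-optimality.** Put $\lambda=\sqrt{n_0}/\xi$. Choose $\varepsilon$ so small that $\lambda^2(1+\xi^2)\le\xi^2\Lambda^2/9$, and then choose $h$ as in the claim. Embed $V=\mathbb R^{q+1}$ in $\mathbb R^{q+2}$. Add to $\mathcal X_h$ one point $x_0$ of norm $\lambda$ orthogonal to $V$, and let $n=n_0+1$.

Projecting a deficient tuple to $V$ keeps it deficient and does not increase its distance to any point of $V$. The claim therefore gives $\Delta_{k,-}^2\ge\Lambda^2/(9n)$, and

$$\mathrm{cost}(\mathcal C_z)\le\frac{n_0+\lambda^2}{n}=\frac{\lambda^2(1+\xi^2)}n\le\xi^2\Delta_{k,-}^2.$$

The average of $d^2(x,V)$ is $\lambda^2/n\le\xi^2\Delta_{k,-}^2$. Proposition A.3, which does not use the bound on the norms of the points, applies to an optimal clustering. It shows that each subspace of that clustering is at squared distance at least $\lambda^2(1-\frac92\xi^2)$ from $x_0$. Consequently

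$$\frac{\mathrm{cost}(\mathcal C_z)}{\Delta_k^2}\le\frac{1+\xi^2}{1-\frac92\xi^2}\le1+11\xi^2.$$

Finally, rescale the dataset into the unit ball. This changes neither the ratios of costs nor the distances between clusterings. ∎

## Appendix E. A sampling theorem

Slabs in $\mathbb R^D$ have VC dimension $O(D)$. The uniform convergence bound for VC classes therefore specializes as follows.

**Theorem E.1** ([17]). There is an absolute constant $C$ with the following property. Let $D\ge1$ and $\alpha\in(0,1)$, and let $A\subset\mathbb R^D$ be finite and nonempty. There is a list of $s=\lceil CD/\alpha^2\rceil$ points of $A$ such that, for every affine function $f$ and every closed interval $I$, the fractions of the list and of $A$ that $f$ maps into $I$ differ by at most $\alpha$.
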